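\documentclass[english]{article}
\usepackage[a4paper,lmargin=70pt,rmargin=70pt]{geometry}
\usepackage{babel}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{conjecture}{Conjecture}

\newcommand{\bR}{\mathbb{R}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\Din}{D_{\mathrm{in}}}

\begin{document}

\title{Asymptotics of Wide Networks \\ from Counting Neurons}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Many properties of a wide network are controlled by averages of products of the network function and its derivatives.
Dyer and Gur-Ari conjectured a bound on the width dependence of these averages, and proved it for deep linear networks using Feynman diagrams and the Euler characteristic.
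We give a short elementary proof of their theorem.
It rests on two facts: odd moments of a symmetric variable vanish, and a connected graph with $w$ edges has at most $w+1$ vertices.
The same count handles polynomial activations and non-Gaussian weights.
With an additional Gaussian estimate, it also proves the conjecture for deep tanh and ReLU networks with arbitrary inputs.
\end{abstract}

\tableofcontents

\section{Introduction}

Neural networks become easier to analyze as their width $n$ grows.
At infinite width, gradient flow is governed by a constant kernel, the Neural Tangent Kernel (NTK) \cite{ntk}.
To decide which corrections matter at finite width, one needs the order in $n$ of averages such as
\begin{align}
  \sum_{\mu,\nu} \bE\big[ \partial_\mu f(x_1)\, \partial_\nu f(x_2)\, \partial_\mu\partial_\nu f(x_3)\, f(x_4) \big] \,. \label{eq:example}
\end{align}
Here $f$ is the network function, $\partial_\mu$ is the derivative with respect to the weight $\theta^\mu$, and the average is over initializations.
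Dyer and Gur-Ari \cite{dga} call these \emph{correlation functions}.
They conjectured a bound that depends only on which factors share indices, and their main theorem establishes it for linear networks of any depth.

We prove this theorem by a direct count.
The output of a linear network is a sum over paths, so a correlation function is a sum over tuples of paths.
A tuple contributes only if it uses each of its weights at least twice.
It then covers few edges and visits few neurons, and there are few such tuples.

\paragraph{Our contribution.}
\begin{enumerate}
\item We give a simpler proof of Theorem~1 of \cite{dga}, for every depth, all inputs and every pattern of derivatives.
  The whole proof is in Section~\ref{sec:linear}.
  It needs no Gaussian integration formula, no diagram rules, no topology and no induction over pairings.
  It applies to any symmetric weight distribution with finite moments, including the $\pm1$ weights tested numerically in \cite{dga}.
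\item We apply the same count to non-linear networks.
  Two more paragraphs recover the theorem of Aitken and Gur-Ari \cite{ag} on polynomial activations.
  An appendix, which the linear proof does not use, treats piecewise smooth activations.
  We know of no earlier proof of the conjecture for this class.
\end{enumerate}

\paragraph{Limitations of our approach.}
Like the conjecture itself, our results are upper bounds at fixed depth.
Exact evaluation of Feynman diagrams can give a better exponent for particular correlation functions.
For non-polynomial activations we assume Gaussian weights and polynomial growth of the activation and its derivatives.

\paragraph{Related work.}
The proof in \cite{dga} expands a correlation function over Gaussian pairings and shows that derivatives force certain pairings.
It then converts each pairing to a double-line diagram, and bounds the number of faces by the Euler characteristic of a surface, following 't~Hooft \cite{thooft}.
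The simplest previous proof we know is that of \cite{ag}, which avoids surfaces.
It keeps the pairing expansion and the lemma on forced pairings, and bounds each term by an induction that adds one pair of weights at a time, with cases for output, input and hidden weights.
We never form pairings, and a spanning forest inequality for a subgraph of the network does the work of that induction.
The observation that odd clusters must merge is taken from \cite{dga}; it is reproved in Lemma~\ref{lemma:count}.

Bounding vertices by doubly covered edges is Wigner's argument for the semicircle law \cite{wigner}; see \cite[Section~2.1]{agz}.
Hanin and Nica \cite{hn1,hn2} developed sums over paths for random networks.
Their calculation of low moments of the NTK at a single input already uses the facts that contributing paths cover each edge evenly, and that contracted paths share an edge.
For convolutional networks see \cite{ad}, for a particular family of correlation functions see \cite{littwin}, and for a genus expansion with polynomial activations and non-Gaussian weights see \cite{chs}.
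The appendix uses the Gaussian conditioning technique of \cite{bolthausen,bm}, which was applied to wide networks in \cite{yang,hy}.
Its treatment of singular covariances is in the spirit of the rank stability arguments in Yang's work.

\medskip
Section~\ref{sec:main} states the results, and Section~\ref{sec:applications} records a consequence for gradient flow.
Section~\ref{sec:counting} contains the counting argument.
General activations are deferred to Appendix~\ref{app:nonlin}.

\section{Correlation function asymptotics}\label{sec:main}

We first recall the setting and the conjecture of \cite{dga}, and then list the cases proved here.

\subsection{Notation}

A network with $d$ hidden layers of width $n$ and activation $\sigma$ computes
\begin{align}
  f(x) = n^{-1/2} V^T \sigma\big(n^{-1/2} W^{d-1} \cdots \sigma(n^{-1/2} W^1 \sigma(Ux))\big) \,,
\end{align}
where $x\in\bR^{\Din}$, $U\in\bR^{n\times\Din}$, $W^l\in\bR^{n\times n}$ and $V\in\bR^n$.
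The entries of $U,W^l,V$ are the \emph{weights} $\theta^\mu$.
We call the weights \emph{symmetric} if they are i.i.d.\ from a fixed law that is invariant under a change of sign and has finite moments of all orders.
We call them \emph{Gaussian} if this law is $\cN(0,1)$.

The word ``bounded'' always means bounded uniformly in $n$ and in all neuron and weight indices.
Constants may depend on the depth, inputs, activation, weight law and correlation function.
Equal widths are only a notational convenience: the proofs are the same when every hidden width is proportional to $n$.

\begin{definition}
Let $m$ be even, and let $G$ be a graph on $\{1,\dots,m\}$, with loops and multiple edges allowed.
Assign a weight index $\mu_e$ to each edge $e$, and set $D_a^\mu=\prod_{e\ni a}\partial_{\mu_e}$, where a loop counts twice.
The \emph{correlation function} with \emph{cluster graph} $G$ is
\begin{align}
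  C(x_1,\dots,x_m)=\sum_{\mu}\bE\Big[\prod_{a=1}^m D_a^\mu f(x_a)\Big] \,, \label{eq:corr}
\end{align}
where each $\mu_e$ runs over all the weights.
The components of $G$ are called \emph{clusters}.
We write $n_e$ and $n_o$ for the numbers of clusters of even and odd size.
\end{definition}

This is Definition~1 of \cite{dga}, with one edge for each contracted pair of indices.

\subsection{Asymptotic bounds}

\begin{conjecture}[Dyer and Gur-Ari]\label{conj:main}
Every correlation function satisfies $C=\cO(n^{s_C})$, with
\begin{align}
  s_C=n_e+\frac{n_o}{2}-\frac m2 \,.
\end{align}
\end{conjecture}

Our main purpose is to prove the following statement, whose Gaussian case is Theorem~1 of \cite{dga}.

\begin{thm}\label{thm:main}
If $\sigma(z)=z$ and the weights are symmetric, then $C=\cO(n^{s_C})$ for every correlation function.
\end{thm}

Call an activation \emph{regular} if it is continuous, is smooth outside a finite set, and each of $\sigma,\sigma',\sigma'',\dots$ is bounded in absolute value by a polynomial.
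Examples are tanh, sigmoid, softplus and ReLU.
At the exceptional points we give $\sigma',\sigma'',\dots$ arbitrary fixed values, and we compute derivatives of $f$ by the chain rule, as automatic differentiation does.

\begin{thm}\label{thm:nonlin}
The bound $C=\cO(n^{s_C})$ also holds, at any depth and for arbitrary inputs, when (1) $\sigma$ is a polynomial and the weights are symmetric, or (2) $\sigma$ is regular and the weights are Gaussian.
\end{thm}

For Gaussian weights, case (1) is due to \cite{ag}.
Two instances of case (2) appear in \cite{dga}: ReLU networks with all inputs equal, and smooth networks with one hidden layer.

\section{Applications to training dynamics}\label{sec:applications}

The applications in \cite{dga} take Conjecture~\ref{conj:main} as a hypothesis, which Theorem~\ref{thm:nonlin} now supplies.
We illustrate this with their argument for the slow evolution of the kernel $\Theta(x,x')=\sum_\mu\partial_\mu f(x)\,\partial_\mu f(x')$.

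A cluster of size $k$ contributes $-\lfloor (k-1)/2\rfloor$ to $s_C$.
Let $F$ be a fully contracted product of derivatives of $f$ that has a cluster of size at least 3.
For even $p$, the correlation function $\bE[F^p]$ has at least $p$ such clusters, and so $\|F\|_{L^p}=\cO(n^{-1})$.

Now take a smooth regular activation and Gaussian weights.
Gradient flow for the squared loss on a fixed training set acts by
\begin{align}
  \frac{d}{dt}=-\sum_{(x,y)}\big(f(x)-y\big)\sum_\mu \partial_\mu f(x)\,\partial_\mu \,.
\end{align}
Applied to $\Theta$, this operator creates a cluster of size 3, and further applications never shrink a cluster.
Hence, for each $j\ge1$, the derivative $d^j\Theta/dt^j$ at initialization is $\cO(n^{-1})$ in $L^p$ for every finite $p$.
We do not address the summation of the Taylor series in $t$.

\section{Counting neurons}\label{sec:counting}

The idea can be seen in example \eqref{eq:example}.
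For a linear network this is $n^{-2d}$ times a sum over four paths.
The derivatives tie the first three paths together, and the fourth must share its weights with them for the average to be non-zero.
The union of the paths is therefore connected.
It has at most $2(d-1)$ edges between hidden neurons, because each is used at least twice, so it has at most $2d-1$ hidden neurons.
This leaves $\cO(n^{2d-1})$ terms and gives the bound $\cO(n^{-1})$.

\subsection{Deep linear networks}\label{sec:linear}

Write $(l,i)$ for neuron $i$ of hidden layer $l$.
The weight $U_{i\alpha}$ touches $(1,i)$, the weight $V_i$ touches $(d,i)$, and $W^l_{ij}$ touches both $(l+1,i)$ and $(l,j)$.

\begin{definition}
For a monomial $q$ in the weights, let $H(q)$ be the graph whose vertices are the hidden neurons touched by $q$, and whose edges are the distinct $W$ weights in $q$.
We call $q$ \emph{rooted} if it has degree one in $V$ and $H(q)$ is connected.
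A tuple $(q_1,\dots,q_m)$ of rooted monomials, with product $Q$, is \emph{admissible} if
\begin{enumerate}
\item[(a)] $q_a$ and $q_b$ share a weight whenever $a$ and $b$ are adjacent in the cluster graph, and
\item[(b)] every $V_i$ has even exponent in $Q$.
\end{enumerate}
\end{definition}

\begin{lemma}\label{lemma:count}
The number of admissible tuples of bounded degree for which $H(Q)$ has at most $w$ edges is $\cO(n^{w+n_e+n_o/2})$.
\end{lemma}

\begin{proof}
Each $q_a$ lies in one component of $H(Q)$, and by (a) so does each cluster.
By (b), each component contains an even number of the $q_a$, so it contains an even cluster or at least two odd ones.
There are therefore at most $n_e+n_o/2$ components.
Taking a spanning tree in each, we see that $H(Q)$ has at most $v=w+n_e+n_o/2$ vertices.
There are $\cO(n^v)$ ways to choose these neurons, and each choice supports a bounded number of tuples.
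\end{proof}

\begin{proof}[Proof (Theorem~\ref{thm:main})]
Multiplying out the matrices gives $f(x)=n^{-d/2}\sum_q x^{\alpha(q)}q$, where $x^\alpha$ denotes a coordinate of $x$ and $q$ runs over the paths
\begin{align}
  q=V_{i_d}W^{d-1}_{i_d i_{d-1}}\cdots W^1_{i_2i_1}U_{i_1\alpha} \,.
\end{align}
These are rooted monomials. Substituting in \eqref{eq:corr},
\begin{align}
  C=n^{-dm/2}\sum_{q_1,\dots,q_m}\Big(\prod_a x_a^{\alpha(q_a)}\Big)\sum_\mu\bE\Big[\prod_a D_a^\mu q_a\Big] \,. \label{eq:paths}
\end{align}
The product $\prod_a D_a^\mu q_a$ vanishes unless $\theta^{\mu_e}$ occurs in both $q_a$ and $q_b$ for every edge $e=(a,b)$.
For each tuple, the sum over $\mu$ thus has a bounded number of non-zero terms, each of which is bounded.

Every edge $e$ lowers the exponent of one weight by exactly two.
Since odd moments vanish, a tuple can contribute only if every weight has even exponent in $Q=q_1\cdots q_m$.
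A contributing tuple is therefore admissible.
Moreover, its $(d-1)m$ factors of $W$ include at most $(d-1)m/2$ distinct weights.
Lemma~\ref{lemma:count} now gives
\[
  C=n^{-dm/2}\,\cO\big(n^{(d-1)m/2+n_e+n_o/2}\big)=\cO(n^{s_C}) \,. \qedhere
\]
\end{proof}

\subsection{Polynomial activations}\label{sec:poly}

Let $z_u(x)$ be the preactivation of the hidden neuron $u$, so that
\begin{align}
  z_{(1,i)}=\sum_\alpha U_{i\alpha}x^\alpha \,,\qquad
  z_{(l+1,i)}=n^{-1/2}\sum_j W^l_{ij}\,\sigma(z_{(l,j)}) \,. \label{eq:preact}
\end{align}
Write $r(q)$ for the total degree of a monomial $q$ in the $W$ weights.

\begin{proof}[Proof (Theorem~\ref{thm:nonlin}, case 1)]
Regard $z_u$ and $\sigma(z_u)$ as polynomials in the entries of $U$ and $n^{-1/2}W^l$.
Their degrees and coefficients are bounded, and each non-constant monomial has a connected graph containing $u$.
Indeed, these properties pass from one layer to the next by \eqref{eq:preact}, where different $j$ give different monomials.
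They pass from $z_u$ to its powers because a monomial of bounded degree has a bounded number of factorizations.
Hence $f(x)=\sum_q c_q(x)\,n^{-(1+r(q))/2}q$, where the $q$ are rooted monomials of bounded degree and the $c_q$ are bounded.

As in \eqref{eq:paths}, a contributing tuple is admissible, has only even exponents in $Q$, and contributes $\cO(n^{-(m+r(Q))/2})$.
If $H(Q)$ has $w$ edges then $r(Q)\ge2w$, so the contribution is $\cO(n^{-m/2-w})$.
By Lemma~\ref{lemma:count}, the tuples with a given $w$ add up to $\cO(n^{s_C})$, and $w$ takes a bounded number of values.
\end{proof}

\section{Discussion}

The count gives a direct reading of the exponent $s_C$.
Each distinct hidden weight costs a factor of $n^{-1}$ and brings in at most one new neuron, which is worth a factor of $n$.
What remains is one free neuron per connected component, together with the factor $n^{-m/2}$ from the output layer.
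The derivatives and the parity of $V$ limit the number of components to $n_e+n_o/2$.
This explains why the depth does not appear in the exponent.

Our argument leaves open the combination of non-polynomial activations with non-Gaussian weights.
In that setting one would need substitutes for the estimates of Appendix~\ref{app:single}; the counting is unaffected.

\appendix

\section{Non-linearities}\label{app:nonlin}

Here we prove case (2) of Theorem~\ref{thm:nonlin}, so $\sigma$ is regular and the weights are Gaussian.
We leave the activations unexpanded.
A $W$ weight that occurs only once no longer forces the average to vanish, because the activations depend on it.
We will show that it costs an extra factor of $n^{-1/2}$, which is what a second occurrence would have cost.

\subsection{Expanding the derivatives}

\begin{lemma}\label{lemma:expand}
The derivative $\partial_{\mu_1}\cdots\partial_{\mu_k}f(x)$ is a sum of terms
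\begin{align}
  c\;n^{-(1+r(q))/2}\;\Phi\;\frac{q}{\theta^{\mu_1}\cdots\theta^{\mu_k}} \,, \label{eq:term}
\end{align}
where $c$ is deterministic, $q$ is a rooted monomial divisible by $\theta^{\mu_1}\cdots\theta^{\mu_k}$, and $\Phi$ is a product of factors $\sigma^{(j)}(z_u(x))$ with $j\le k$ and $u$ a vertex of $H(q)$.
For fixed $k$, the following are bounded: $c$, the degree of $q$, the number of factors in $\Phi$, and the number of terms with a given $q$.
\end{lemma}

\begin{proof}
For $k=0$, take $q=V_i$ and $\Phi=\sigma(z_{(d,i)})$.
Now apply another derivative $\partial_\mu$ to \eqref{eq:term}.
When it acts on the monomial, the result is zero or a term of the required form with the same $q$.

When it acts on a factor of $\Phi$, it produces $\sigma^{(j+1)}(z_u)\,\partial_\mu z_u$.
By \eqref{eq:preact}, $\partial_\mu z_u$ is a sum over the paths that descend from $u$ one layer at a time and end with the weight $\theta^\mu$.
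If $\pi$ is the product of the weights on such a path, its term is $n^{-r(\pi)/2}\pi/\theta^\mu$, times a factor $\sigma'$ at each intermediate neuron, times the activation or input coordinate at the lower end of $\theta^\mu$.
We obtain a term of the required form with monomial $q\pi$, which is rooted because $\pi$ starts at a vertex of $H(q)$.
A monomial of bounded degree has a bounded number of factorizations $q\pi$, so the bound on the number of terms persists.
\end{proof}

\subsection{Weights that occur once}\label{app:single}

We write $Y=\cO_*(n^{-\beta})$ if $\|Y\|_{L^p}=\cO(n^{-\beta})$ for every finite $p$, uniformly in neuron indices.
By H\"older's inequality, such bounds can be multiplied.
Define $n\times m$ matrices by $Z^l_{ia}=z_{(l,i)}(x_a)$ and $X^l=\sigma(Z^l)$.
Let $P^l$ be the orthogonal projection of $\bR^n$ onto the column space of $X^l$.

\begin{lemma}\label{lemma:proj}
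The entries of $Z^l$ are $\cO_*(1)$, and the entries of $P^l$ are $\cO_*(n^{-1})$.
\end{lemma}

\begin{proof}
Set $K^0_{ab}=x_a^Tx_b$ and $K^l=n^{-1}(X^l)^TX^l$.
Given the earlier layers, the rows of $Z^l$ are i.i.d.\ $\cN(0,K^{l-1})$.
Polynomial growth and induction on $l$ show that the entries of $Z^l$, $X^l$ and $K^l$ are $\cO_*(1)$.

We next show that $K^l$ concentrates.
Let $\Psi(K)=\bE[\sigma(z)\sigma(z)^T]$ for $z\sim\cN(0,K)$.
Writing $z=K^{1/2}g$ with $g$ standard Gaussian, dominated convergence shows that $\Psi$ is continuous on positive semidefinite matrices.
Define $\bar K^0=K^0$ and $\bar K^l=\Psi(\bar K^{l-1})$.
Each entry of $K^l-\Psi(K^{l-1})$ is an average of $n$ variables with bounded moments, which are independent and centered given the earlier layers.
In its $2p$-th moment, only the $\cO(n^p)$ terms in which no variable appears exactly once survive.
The entry is therefore $\cO_*(n^{-1/2})$.
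Markov's inequality, the continuity of $\Psi$ and induction on $l$ give, in operator norm,
\begin{align}
  \Pr\big(\|K^l-\bar K^l\|>\epsilon\big)=\cO(n^{-N}) \qquad\text{for all }\epsilon,N>0 \,. \label{eq:conc}
\end{align}

The matrix $\bar K^l$ may be singular, so let $L_l\subset\bR^m$ be its range.
If $y\perp L_l$, then $y^T\sigma(z)=0$ almost surely for $z\sim\cN(0,\bar K^{l-1})$.
By continuity of $\sigma$, this holds on the whole support $L_{l-1}$.
Thus $\sigma$ maps $L_{l-1}$ into $L_l$.
The rows of $Z^1$ lie in $L_0$, and the rows of $Z^{l+1}$ are linear combinations of the rows of $X^l$.
It follows by induction that all rows of $X^l$ lie in $L_l$.

If $L_l=\{0\}$ then $P^l=0$.
Otherwise, let $\lambda$ be the smallest positive eigenvalue of $\bar K^l$.
On the event $\|K^l-\bar K^l\|\le\lambda/2$, the matrix $K^l$ vanishes on $L_l^\perp$ and is at least $\lambda/2$ on $L_l$.
Denoting row $j$ of $X^l$ by $h_j^T$ and the pseudoinverse by $+$, on this event we have
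\begin{align}
  P^l_{jj}=\frac1n\,h_j^T(K^l)^+h_j\le\frac{2|h_j|^2}{\lambda n} \,.
\end{align}
On the complement we use $P^l_{jj}\le1$ and \eqref{eq:conc}.
Hence $P^l_{jj}=\cO_*(n^{-1})$, and the inequality $|P^l_{jk}|^2\le P^l_{jj}P^l_{kk}$ covers the remaining entries.
\end{proof}

We use Isserlis' formula \cite{isserlis} in its non-centered form.
The expectation of a product of jointly Gaussian variables is a sum over all partitions of the factors into singletons and pairs.
Each partition contributes the product of the means of its singletons and the covariances of its pairs.

\begin{lemma}\label{lemma:single}
Let $Y$ be a function of $U,V,Z^1,\dots,Z^d$ with bounded $L^2$ norm.
Let $R(W)$ be a monomial of bounded degree in the $W$ weights, in which at least $t$ weights have exponent one.
Then $\bE[Y R(W)]=\cO(n^{-t/2})$.
\end{lemma}

\begin{proof}
Take independent copies $\tilde W^l$ of the hidden weight matrices, and set
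\begin{align}
  \hat W^l=W^lP^l+\tilde W^l(I-P^l) \,.
\end{align}
Given $U$, $V$ and all $W^{l'},\tilde W^{l'}$ with $l'<l$, the projection $P^l$ is fixed and $\hat W^l$ has i.i.d.\ $\cN(0,1)$ entries.
So $(U,\hat W,V)$ has the same law as $(U,W,V)$.
Since $\hat W^lX^l=W^lX^l$, the two networks also have the same matrices $Z^l$.
Therefore
\begin{align}
  \bE[Y R(W)]=\bE[Y R(\hat W)]=\bE\big[Y\,\bE[R(\hat W)\mid\theta]\big] \,.
\end{align}

Given the original weights $\theta$, the entries of $\hat W$ are jointly Gaussian, with
\begin{align}
  \bE[\hat W^l_{ij}\mid\theta]=(W^lP^l)_{ij} \,,\qquad
  \mathrm{Cov}(\hat W^l_{ij},\hat W^{l'}_{i'j'}\mid\theta)=\delta_{ll'}\delta_{ii'}(\delta_{jj'}-P^l_{jj'}) \,.
\end{align}
Given $P^l$, the variable $(W^lP^l)_{ij}$ has law $\cN(0,P^l_{jj})$.
By Lemma~\ref{lemma:proj}, the means are thus $\cO_*(n^{-1/2})$, and the covariances of distinct weights are $\cO_*(n^{-1})$.
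The variances are at most 1.

In Isserlis' formula, a weight of exponent one is either a singleton or is paired with a different weight.
A singleton costs $n^{-1/2}$, while such a pair costs $n^{-1}$ and accounts for at most two of the $t$ weights.
Hence $\bE[R(\hat W)\mid\theta]=\cO_*(n^{-t/2})$, and the Cauchy--Schwarz inequality completes the proof.
\end{proof}

\subsection{Asymptotics of deep non-linear networks}

\begin{proof}[Proof (Theorem~\ref{thm:nonlin}, case 2)]
Insert Lemma~\ref{lemma:expand} in \eqref{eq:corr}.
This writes $C$ as a sum of terms
\begin{align}
  c\;n^{-(m+r(Q))/2}\;\bE\Big[\Phi\,\frac{Q}{\prod_e(\theta^{\mu_e})^2}\Big] \,,\qquad Q=q_1\cdots q_m \,, \label{eq:final}
\end{align}
where $c$ is bounded and the quotient is a monomial.
The factor $\Phi$ is a function of the $Z^l$, and is $\cO_*(1)$ by Lemma~\ref{lemma:proj} and polynomial growth.
For every edge $e=(a,b)$, the weight $\theta^{\mu_e}$ divides both $q_a$ and $q_b$.
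Each tuple therefore appears in a bounded number of terms, and satisfies condition (a).
Since $V$ is independent of $\Phi$ and the other weights, a non-zero term also satisfies (b).
Thus only admissible tuples contribute.

Suppose that $H(Q)$ has $w$ edges, of which $t$ have exponent one in $Q$.
Then $r(Q)+t\ge2w$.
These $t$ weights still have exponent one in the quotient, because its denominator is a square dividing $Q$.
Apply Lemma~\ref{lemma:single}, taking $Y$ to be $\Phi$ times the $U$ and $V$ factors of the quotient.
It shows that \eqref{eq:final} is
\begin{align}
  \cO\big(n^{-(m+r(Q)+t)/2}\big)=\cO(n^{-m/2-w}) \,.
\end{align}
By Lemma~\ref{lemma:count}, there are $\cO(n^{w+n_e+n_o/2})$ such terms.
Summing over the bounded range of $w$ gives $C=\cO(n^{s_C})$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{ntk}
A.~Jacot, F.~Gabriel and C.~Hongler.
Neural tangent kernel: Convergence and generalization in neural networks.
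arXiv:1806.07572, 2018.

\bibitem{dga}
E.~Dyer and G.~Gur-Ari.
Asymptotics of wide networks from Feynman diagrams.
arXiv:1909.11304, 2019.

\bibitem{ag}
K.~Aitken and G.~Gur-Ari.
On the asymptotics of wide networks with polynomial activations.
arXiv:2006.06687, 2020.

\bibitem{thooft}
G.~'t~Hooft.
A planar diagram theory for strong interactions.
\emph{Nucl. Phys. B}, 72:461--473, 1974.

\bibitem{wigner}
E.~P. Wigner.
Characteristic vectors of bordered matrices with infinite dimensions.
\emph{Ann. of Math.}, 62:548--564, 1955.

\bibitem{agz}
G.~W. Anderson, A.~Guionnet and O.~Zeitouni.
\emph{An Introduction to Random Matrices}.
Cambridge University Press, 2010.

\bibitem{hn1}
B.~Hanin and M.~Nica.
Products of many large random matrices and gradients in deep neural networks.
arXiv:1812.05994, 2018.

\bibitem{hn2}
B.~Hanin and M.~Nica.
Finite depth and width corrections to the neural tangent kernel.
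arXiv:1909.05989, 2019.

\bibitem{ad}
A.~Andreassen and E.~Dyer.
Asymptotics of wide convolutional neural networks.
arXiv:2008.08675, 2020.

\bibitem{littwin}
E.~Littwin, T.~Galanti, L.~Wolf and G.~Yang.
On infinite-width hypernetworks.
arXiv:2003.12193, 2020.

\bibitem{chs}
N.~Mu\c{c}a Cirone, J.~Hamdan and C.~Salvi.
Genus expansion for non-linear random matrix ensembles with applications to neural networks.
arXiv:2407.08459, 2024.

\bibitem{bolthausen}
E.~Bolthausen.
An iterative construction of solutions of the TAP equations for the Sherrington--Kirkpatrick model.
\emph{Comm. Math. Phys.}, 325:333--366, 2014.

\bibitem{bm}
M.~Bayati and A.~Montanari.
The dynamics of message passing on dense graphs, with applications to compressed sensing.
\emph{IEEE Trans. Inform. Theory}, 57:764--785, 2011.

\bibitem{yang}
G.~Yang.
Scaling limits of wide neural networks with weight sharing: Gaussian process behavior, gradient independence, and neural tangent kernel derivation.
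arXiv:1902.04760, 2019.

\bibitem{hy}
J.~Huang and H.-T. Yau.
Dynamics of deep neural networks and neural tangent hierarchy.
arXiv:1909.08156, 2019.

\bibitem{isserlis}
L.~Isserlis.
On a formula for the product-moment coefficient of any order of a normal frequency distribution in any number of variables.
\emph{Biometrika}, 12:134--139, 1918.

\end{thebibliography}

\end{document}
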